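# Plant-independent and minimax-optimal policy iteration for linear systems with control-dependent noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise that grows with the motor command makes every observed movement imprecise. For controllable linear systems in which this is the only noise, Pang, Cui and Jiang proved that optimistic least-squares policy iteration approaches the optimal gain of the noise-free system. Their theorem requires a stabilizing initial gain, a rank condition and an unspecified number of trials. This paper determines how much data is needed, assuming as they do that state and input are observed exactly and continuously. We analyze a weighted variant of their algorithm, preceded by an arbitrarily short calibration. If the $m$ input channels are used in turn and the noise level is $\sigma$, an interaction time of $96\sigma^2m(m+\ln(1/\delta))/\epsilon^2$ yields, with probability $1-\delta$, a stabilizing gain whose noise-free cost is within a factor $1+\epsilon^2$ of the optimum, for any $\epsilon\le1/2$. This time does not depend on the state dimension, the system matrices or the state weight, and no initial gain is needed. For small $\epsilon$ and $\delta$ it is minimax optimal among all learners up to an absolute constant. For one input we find the exact minimax constant as $\epsilon\to0$. If the input matrix has full column rank and the initial states are random with a density, almost sure convergence holds without exploration noise.

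## 1 Introduction

Optimal feedback control under signal-dependent noise accounts for many features of human reaching (Harris and Wolpert 1998; Todorov and Jordan 2002). To explain how such a controller can be acquired from noisy movements, Pang, Cui and Jiang (2022) proposed optimistic least-squares policy iteration (O-LSPI), a data-driven form of the algorithm of Kleinman (1968). Their main result, Theorem 2, builds on the small-disturbance robustness of policy iteration (Pang, Bian and Jiang 2022). It assumes a stabilizing initial gain and, in every iteration, a rank condition that can hold only if exploration noise is injected. It concludes that all iterates are stabilizing and that the last one is close to the optimal gain, provided the number of trials per iteration exceeds some $N_0$ and the evaluation length exceeds some $s_0$. The number $N_0$ comes from the strong law of large numbers and is not quantified.

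Quantitative results exist for related problems. Under additive noise, finite-sample bounds for least-squares policy iteration are given by Krauth et al. (2019) in discrete time and by Yao and Zhu (2026) for discounted continuous-time problems. Mania et al. (2019) show that the cost gap of a certainty-equivalent controller is quadratic in the model error, and Perdomo et al. (2021) replace the ambient dimension by other measures of complexity. Under multiplicative noise, Xing et al. (2022) and Coppens and Patrinos (2022) give discrete-time finite-sample bounds, while Pang and Jiang (2023) and Liu and Wang (2026) give continuous-time asymptotic results. All these guarantees depend on the plant. Under additive noise this cannot be avoided, since the data requirement can grow exponentially with the state dimension (Tsiamis et al. 2022). One may therefore ask whether some environments also take much longer to learn than others when the noise is control-dependent.

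We show that, in the model of Pang, Cui and Jiang (2022), one number of trials serves all controllable plants, provided accuracy is measured in relative terms. The noise vanishes with the control and enters through the input matrix. A weighted regression can therefore confine the whole estimation error to an $m\times m$ factor at the plant input, where linear quadratic regulators have universal margins. This leads to three results for a weighted O-LSPI.

- Theorem 1 gives an explicit $N_0$ for inputs that use the channels in turn. Only the number of inputs, the noise level, the trial length, the accuracy and the confidence enter it. The initial gain, the rank condition and $s_0$ disappear. Arbitrary inputs are covered through an observable $m\times m$ matrix.
- Theorem 2 shows that, for small error and failure probability, no learner improves on this by more than an absolute constant in the worst case. For one input the algorithm attains the exact asymptotic minimax constant.
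- Theorem 3 gives almost sure convergence, with a rate, when no exploration noise is injected. It assumes a full-column-rank input matrix and random initial states with a density.

To our knowledge, no earlier sample-complexity bound for this problem is uniform over all controllable plants. Our results concern the weighted algorithm, and we make no such claim for the original O-LSPI.

Section 2 develops the algorithm and states the theorems. Section 3 applies the bounds to arm reaching, Sect. 4 discusses their scope, and Sect. 5 concludes. The theorems are proved in the appendices.

## 2 Theory of plant-independent reinforcement learning

### 2.1 Problem formulation

The plant is
$$dx=(Ax+Bu)\,dt+B\sum_{k=1}^qC_ku\,dw_k,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the $w_k$ are independent standard Brownian motions, and $(A,B)$ is controllable. The matrices $A,B,C_k$ are unknown and the noise is not measured. As in Pang, Cui and Jiang (2022), the goal is to minimize $\int_0^\infty(x^TQx+u^TRu)\,dt$ for the nominal system $\dot x=Ax+Bu$, with known $Q>0$ and $R>0$.

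Taking $R^{1/2}u$ as the input, we assume $R=I$. In these coordinates, the plant has *noise level* $\sigma>0$ if
$$\sum_{k=1}^q(a^TC_kv)^2\le\sigma^2\quad\text{for all unit vectors }a,v\in\mathbb R^m.\tag{2}$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $e_j$ for the coordinate vectors.

The optimal policy is $u=-K^*x$ with $K^*=B^TP^*$, where $P^*>0$ solves
$$A^TP+PA+Q-PBB^TP=0.\tag{3}$$
A gain $K$ is *stabilizing* if $A-BK$ is Hurwitz. Its cost from $x_0$ is then denoted by $x_0^TP_Kx_0$. We call $K$

- *$\epsilon$-optimal* if it is stabilizing and $P_K\le(1+\epsilon^2)P^*$;
- *$\epsilon$-close* if $\|(K-K^*)(P^*)^{-1/2}\|_F\le\epsilon\|K^*(P^*)^{-1/2}\|_F$.

For a given plant, closeness with a small enough $\epsilon$ implies any prescribed bound on $\|K-K^*\|_F$.

Data are gathered in trials of length $T$, during which $x$ and $u$ are observed exactly. A trial may start from any state. We place the trials end to end on one time axis, and integrals against $dx$ omit the resets. Inputs are predictable and almost surely locally square integrable.

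### 2.2 Robust policy improvement

Suppose that a policy is computed from $A$ and $\hat B=B(I+E)$. Define
$$\mathcal R(P)=A^TP+PA+Q-P\hat B\hat B^TP.$$
Part (i) of the next lemma is the classical gain margin of Safonov and Athans (1977). Part (ii) adds a second-order bound on the cost that contains no plant constant. Its proof uses the argument behind Wielandt's angle inequality (Bauer and Householder 1960).

**Lemma 1** *Let $\|E\|\le\eta<1$, $P>0$, $\mathcal R(P)\le0$ and $K=\hat B^TP$.*

*(i) The gain $K$ is stabilizing.*

*(ii) If also $\mathcal R(P)\ge-2\eta Q$, then $K$ is $3\eta(1-\eta)^{-2}$-close and*
$$P_K\le\frac{(1+3\eta^2)^2}{(1-\eta^2)^3}\,P^*.\tag{4}$$
*In particular, if $\eta\le1/8$, then $K$ is $4\eta$-optimal and $4\eta$-close.*

*Proof* Put $S=I+E$ and $\tilde Q=Q-\mathcal R(P)\ge Q$. Since $S+S^T-SS^T=I-EE^T$,
$$(A-BK)^TP+P(A-BK)=-\tilde Q-PB(I-EE^T)B^TP<0.\tag{5}$$
This proves (i). The matrix $A-\hat BK$ is Hurwitz too, because the same expression with $\hat B$ in place of $B$ equals $-\tilde Q-K^TK$.

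For (ii), let $\mathcal F(x_0)$ be the affine space of square-integrable nominal trajectories $z=(x,u)$ with $x(0)=x_0$. Consider the norms
$$\|z\|^2=\int_0^\infty(x^TQx+|u|^2)\,dt,\qquad\|z\|_\sim^2=\int_0^\infty(x^T\tilde Qx+|S^{-1}u|^2)\,dt$$
and their inner products. As $\tilde Q\le(1+2\eta)Q\le(1-\eta)^{-2}Q$,
$$(1+\eta)^{-1}\|z\|\le\|z\|_\sim\le(1-\eta)^{-1}\|z\|.\tag{6}$$
Integrating the derivative of $x^TPx$ gives
$$\|z\|_\sim^2=x_0^TPx_0+\int_0^\infty|S^{-1}u+Kx|^2dt,\qquad z\in\mathcal F(x_0).\tag{7}$$

Fix $x_0\ne0$. Let $z^*$, $\tilde z$ and $z$ be the trajectories under $u=-K^*x$, $u=-SKx$ and $u=-Kx$, respectively. Over $\mathcal F(x_0)$, $z^*$ minimizes the first norm and, by (7), $\tilde z$ minimizes the second. Each is therefore orthogonal to $\mathcal F(0)$ in its own inner product. Comparing the two minima by (6),
$$(1+\eta)^{-2}P^*\le P\le(1-\eta)^{-2}P^*.\tag{8}$$
Along $z$ we have $S^{-1}u+Kx=-ES^{-1}u$, so
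$$\|z-\tilde z\|_\sim^2=\|z\|_\sim^2-\|\tilde z\|_\sim^2=\int_0^\infty|ES^{-1}u|^2dt\le\eta^2\|z\|_\sim^2.\tag{9}$$
Hence $|\langle z,v\rangle_\sim|=|\langle z-\tilde z,v\rangle_\sim|\le\eta\|z\|_\sim\|v\|_\sim$ for all $v\in\mathcal F(0)$.

We may assume $z\ne z^*$. Put $z_1=z/\|z\|$, $v=(z-z^*)/\|z-z^*\|$ and $c=\langle z_1,v\rangle=\|z-z^*\|/\|z\|<1$. By (6) and $2|\langle z_1,v\rangle_\sim|\le\eta(\|z_1\|_\sim^2+\|v\|_\sim^2)$,
$$\frac{1+c}{1-c}=\frac{\|z_1+v\|^2}{\|z_1-v\|^2}\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac{\|z_1+v\|_\sim^2}{\|z_1-v\|_\sim^2}\le\Big(\frac{1+\eta}{1-\eta}\Big)^3.$$
Thus $c\le(3\eta+\eta^3)/(1+3\eta^2)$. Since $\|z\|^2=\|z^*\|^2/(1-c^2)$, (4) follows.

Next let $D=K^*(P^*)^{-1/2}$ and $U=(P^*)^{-1/2}P(P^*)^{-1/2}$. Then
$$(K-K^*)(P^*)^{-1/2}=E^TDU+D(U-I).$$
By (8), its Frobenius norm is at most $\big((1+\eta)(1-\eta)^{-2}-1\big)\|D\|_F\le3\eta(1-\eta)^{-2}\|D\|_F$.

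Finally, the factor in (4) equals $1+\eta^2(3+\eta^2)^2(1-\eta^2)^{-3}$. For $\eta\le1/8$ it is at most $1+10\eta^2$, and $3(1-\eta)^{-2}\le4$. ∎

### 2.3 Weighted optimistic least-squares policy iteration

We now construct an estimate whose error has the form used in Lemma 1. The noise variance scales with $|u|^2$, so each observation is given the weight $|u|^{-2}$. Observations with $u=0$ are exact and are used first.

*Calibration.* Fix any $\tau>0$. Draw $h$ uniformly from $(0,\tau/(2n))$, and draw independent standard normal vectors $\xi_1,\dots,\xi_n\in\mathbb R^m$. For $j=1,\dots,n$, apply $u=\xi_j$ for a time $h$, and then $u=0$ on an interval $I_j$ of length $h$. Set
$$X=\Big[\int_{I_1}x\,dt,\dots,\int_{I_n}x\,dt\Big],\qquad Y=\Big[\int_{I_1}dx,\dots,\int_{I_n}dx\Big],\qquad\hat A=YX^{-1}.$$
This is done once and takes less than $\tau$.

*Regression.* Let $\bar u=u/|u|$. From $N$ further trials form
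$$\Phi_N=\int_0^{NT}\bar u\bar u^Tdt,\qquad\Psi_N=\int_0^{NT}(dx-\hat Ax\,dt)\frac{u^T}{|u|^2},\qquad\hat B=\Psi_N\Phi_N^{-1},\tag{10}$$
where $\bar u$ and $u/|u|^2$ are taken to be zero when $u=0$.

**Lemma 2** *Almost surely, $X$ is invertible and $\hat A=A$. Whenever $\Phi_N>0$,*
$$\hat B=B(I+E_N),\qquad E_N=M_N\Phi_N^{-1},\qquad M_N=\sum_{k=1}^q\int_0^{NT}C_k\bar u\bar u^Tdw_k.\tag{11}$$

*Proof* Condition on $h$ and the initial state $x_0$. Put $F=e^{2Ah}$, $\Lambda=\int_0^he^{At}dt$ and $\Gamma=e^{Ah}\Lambda B$. For all but countably many $h$, $\Lambda$ is invertible and $A$ is a polynomial in $F$. The pair $(F,\Gamma)$ is then controllable.

The state $x_j$ at the end of $I_j$ obeys $x_j=Fx_{j-1}+\Gamma_j\xi_j$, where the $\Gamma_j$ are jointly Gaussian with mean $\Gamma$ and independent of the $\xi_j$. Moreover, $X=\Lambda e^{-Ah}[x_1,\dots,x_n]$. So $\det X$ is a polynomial in finitely many independent normal variables, and it suffices to show that it is not identically zero.

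Set all $\Gamma_j=\Gamma$ and choose the $\xi_j$ successively, following Hautus (1977). Suppose $x_1,\dots,x_j$ are linearly independent with span $\mathcal L$, where $0\le j<n$. If $Fx_j+\Gamma\xi\in\mathcal L$ for every $\xi$, then $\mathcal L$ contains $Fx_j$ and the range of $\Gamma$. It then also contains $Fx_l=x_{l+1}-\Gamma\xi_{l+1}$ for $1\le l<j$. Thus $\mathcal L$ is $F$-invariant, which contradicts controllability. So $x_{j+1}$ can be chosen outside $\mathcal L$.

Since $u=0$ on each $I_j$, we have $Y=AX$. Substituting (1) into (10) gives $\Psi_N=B(\Phi_N+M_N)$. ∎

With the notation of Pang, Cui and Jiang (2022), put
$$\hat G(P)=\begin{bmatrix}Q+\hat A^TP+P\hat A&P\hat B\\\hat B^TP&I\end{bmatrix},\qquad\mathcal H(G,K)=\begin{bmatrix}I&-K^T\end{bmatrix}G\begin{bmatrix}I\\-K\end{bmatrix}.$$

**Algorithm 1** (Weighted O-LSPI)

1. (Data) Choose $N$, an evaluation length $s>0$ and a tolerance $\gamma>0$. Perform the calibration and $N$ trials, and form $\hat G$.
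2. (Initialization) With $\beta=1+\|\hat A\|$, solve $(\hat A+\beta I)Z+Z(\hat A+\beta I)^T=\hat B\hat B^T$. Set $\hat P_1=(1+\|Q\|\|Z\|)Z^{-1}$ and $i=1$.
3. (Policy update) Set $\hat K_i=\hat B^T\hat P_i$. If $\mathcal H(\hat G(\hat P_i),\hat K_i)\ge-\gamma Q$, stop and return $\hat K_i$.
4. (Optimistic policy evaluation) Solve $\dot P=\mathcal H(\hat G(P),\hat K_i)$ on $[0,s]$ with $P(0)=\hat P_i$, and set $\hat P_{i+1}=P(s)$.
5. Increase $i$ by one and return to Step 3.

Step 2 is the stabilization method of Bass (see Armstrong 1975); other ways to start policy iteration without a stabilizing gain are reviewed by Wu and Zhu (2026). The monotonicity argument below is standard for generalized policy iteration (Lee et al. 2014).

**Lemma 3** *Suppose $\hat A=A$ and $\hat B=B(I+E)$ with $I+E$ invertible. Then $\hat P_i>0$ and $\mathcal R(\hat P_i)\le0$ for every iterate, and Algorithm 1 stops at a finite $i$ with $\mathcal R(\hat P_i)\ge-\gamma Q$.*

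*Proof* The pair $(A,\hat B)$ is controllable and $-(A+\beta I)$ is Hurwitz, so $Z>0$. With $c=1+\|Q\|\|Z\|$,
$$\mathcal R(\hat P_1)=Q-2\beta cZ^{-1}-(c^2-c)Z^{-1}\hat B\hat B^TZ^{-1}\le0.$$
Completing the square gives
$$\mathcal H(\hat G(P),K)=\mathcal R(P)+(K-\hat B^TP)^T(K-\hat B^TP).$$
Assume $\hat P_i>0$ and $\mathcal R(\hat P_i)\le0$, and put $F_i=A-\hat B\hat K_i$. In Step 4,
$$\dot P(t)=e^{F_i^Tt}\mathcal R(\hat P_i)e^{F_it}\le0,\qquad P(s)\ge e^{F_i^Ts}\hat P_ie^{F_is}>0.$$
Hence $0<\hat P_{i+1}\le\hat P_i$ and $\mathcal R(\hat P_{i+1})\le\dot P(s)\le0$.

If the algorithm never stopped, $\hat P_i$ and $F_i$ would have limits $P_\infty$ and $F_\infty$ with $\int_0^se^{F_\infty^Tt}\mathcal R(P_\infty)e^{F_\infty t}dt=0$. The integrand is continuous and negative semidefinite, so $\mathcal R(P_\infty)=0$. The test in Step 3 would then be passed for large $i$, a contradiction. ∎

Call the inputs *cyclic* if $[0,T]$ is divided in advance into $m$ sets of equal length and, almost everywhere on the $j$th set, $u(t)$ is a nonzero multiple of $e_j$. The multiple may depend on the state and may be arbitrarily small. For $m=1$, every input that is nonzero almost everywhere is cyclic.

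**Theorem 1** *Consider any controllable plant (1) with noise level $\sigma$, and any $Q>0$. Let $0<\epsilon\le1/2$, $0<\delta<1$, $s>0$ and $0<\gamma\le\epsilon/2$. Say that Algorithm 1 succeeds if it stops, every $\hat K_i$ is stabilizing, and the returned gain is $\epsilon$-optimal and $\epsilon$-close.*

*(i) For cyclic inputs, it succeeds with probability at least $1-\delta$ whenever*
$$N\ge N_0=\Big\lceil\frac{96\,\sigma^2m\,(m+\ln(1/\delta))}{T\epsilon^2}\Big\rceil.\tag{12}$$

*(ii) For arbitrary inputs and any fixed $\lambda>0$, with probability at least $1-\delta$ it succeeds for every $N$ such that*
$$\Phi_N\ge\lambda I\quad\text{and}\quad\lambda\ge\frac{128\sigma^2}{\epsilon^2}\Big[m\ln\Big(25+\frac{25NT}{m\lambda}\Big)+2\ln\frac1\delta\Big].$$

*(iii) For arbitrary inputs, almost surely on the event $\lambda_{\min}(\Phi_N)/\ln N\to\infty$, it succeeds for all large $N$.*

The proof is in Appendix A.

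*Remark 1* Parts (ii) and (iii) cover the inputs $u=-Kx+y$ of the original O-LSPI, with any exploration signal $y$ and with $K$ changing between trials. For independent, identically distributed trials, the hypothesis of (iii) holds unless $a^Tu$ vanishes almost everywhere, almost surely, for some $a\ne0$. In that case the original rank condition fails too, since it requires all $(n+m)(n+m+1)/2$ quadratic monomials in $(x,u)$ to be linearly independent. So that condition, for a single gain, already implies the hypothesis of (iii).

### 2.4 Optimality of the learning time

A *learner* knows $Q,\sigma,\epsilon,\delta$ and interacts with the plant for a fixed total time. It selects inputs and resets from its past observations and its own randomization, and then returns a gain. We require only that its closed-loop equation have a solution that is unique in law.

Let $T^*(m,\sigma,\epsilon,\delta)$ be the infimum of the total times for which some learner returns an $\epsilon$-optimal gain with probability at least $1-\delta$, for all $n$, $q$, $Q>0$ and all controllable plants with $m$ inputs and noise level $\sigma$.

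**Theorem 2** *(i) There are absolute constants $c_0,\epsilon_0>0$ such that, for all $m$, $\sigma$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$,*
$$c_0\le\frac{\epsilon^2\,T^*(m,\sigma,\epsilon,\delta)}{\sigma^2m\,(m+\ln(1/\delta))}\le96.$$
*The lower bound already holds for $n=1$ with $A$ known, and also with "$\epsilon$-close" in place of "$\epsilon$-optimal".*

*(ii) Fix $\delta\in(0,1)$, and let $\kappa_\delta$ be the $(1-\delta/2)$-quantile of the standard normal law. Then*
$$\lim_{\epsilon\to0}\epsilon^2T^*(1,\sigma,\epsilon,\delta)=c^*\sigma^2\kappa_\delta^2,\qquad c^*=\frac{207+33\sqrt{33}}{128}\approx3.098.$$
*Algorithm 1 with $\gamma=\epsilon^2$ attains this limit for every input that is nonzero almost everywhere.*

The proof is in Appendix B. By part (i), learning plants of arbitrary order is, up to a constant, no harder in the worst case than learning first-order plants.

### 2.5 Learning without exploration noise

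Suppose now that the initial states are independent and identically distributed, have a density, and are independent of the noise. The calibration then needs no pulses: let $I_1,\dots,I_n$ be pauses of length $h$ from $n$ fresh initial states.

Choose any $L_1\in\mathbb R^{m\times n}$ of rank $m$, and apply $u=-L_Nx$ in trial $N$. If afterwards $\Phi_N\ge\sqrt N\,I$ and $\hat B$ has rank $m$, let $L_{N+1}$ be the gain returned by Steps 2–5 with $\gamma=1/N$. Otherwise put $L_{N+1}=L_N$.

**Theorem 3** *In this setting, suppose $B$ has full column rank. Then, almost surely, $L_N$ is stabilizing for all large $N$, and*
$$\|L_N-K^*\|_F=O\Big(\sqrt{\frac{\ln\ln N}{N}}\Big),\qquad\|P_{L_N}-P^*\|=O\Big(\frac{\ln\ln N}{N}\Big).$$

The proof is in Appendix C. The implied constants in this theorem may depend on the plant and the sample path.

## 3 An example: human arm movement

The arm model of Pang, Cui and Jiang (2022) has six states, two inputs, a control weight that is a multiple of the identity, and
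$$C_1=\begin{bmatrix}c_1&0\\c_2&0\end{bmatrix},\qquad C_2=\begin{bmatrix}0&c_2\\0&c_1\end{bmatrix},\qquad c_1=0.075,\quad c_2=0.025.$$
So (2) holds with $\sigma^2=c_1^2+c_2^2=0.00625$. A force field that is linear in hand position and velocity changes only $A$ and preserves controllability.

Take cyclic trials of length $0.6$ s and $\delta=0.05$, and apply the bound (13) of Appendix A. After the calibration and one trial, $\|E_1\|<0.77$ with probability at least $0.95$, so the learned gain is stabilizing. After 30 trials, $\|E_{30}\|<0.14$ with the same probability. For $\gamma\le0.28$, (4) then puts the nominal cost within 19% of the optimum from every initial state. These figures apply to the null, velocity-dependent and divergent fields, at any field strength.

## 4 Discussion

### 4.1 Model-free learning

Both versions of O-LSPI estimate the map $P\mapsto(A^TP+PA,\,B^TP)$ from state and input data, without measuring the noise. Algorithm 1 stores this map through $\hat A$ and $\hat B$, so it can equally be read as a certainty-equivalence method. Its number of iterations depends on the plant, but the iterations use no further data.

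### 4.2 Exploration noise

Pang, Cui and Jiang (2022, Sect. 4.3) infer from their rank condition that injected noise is needed for learning. Under the assumptions of Theorem 3, the model itself does not require it: varied starting states and $n$ brief pauses are enough. More generally, (11) shows that the estimation error depends only on the direction of the input and not on its amplitude.

### 4.3 Scope of the noise model

The uniform bounds rely on exact observations and on the noise structure in (1). With additive or sensor noise, Lemma 2 fails, and the calibration may be badly conditioned.

Our target is the nominal gain, as in the original theorem. It need not stabilize (1) in mean square when the noise is strong. Suppose, however, that $\sum_kC_k^TB^TP^*BC_k\le I/2$, and consider the gain of Lemma 1(ii) with $\eta\le1/8$. By (8), the Itô correction to (5) is at most $\frac12(9/7)^2PBB^TP\le(1-\eta^2)PBB^TP$. The learned gain is then mean-square stabilizing as well.

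## 5 Conclusion

For exactly observed linear systems with purely control-dependent noise, a weighted O-LSPI learns the nominal regulator to a given relative accuracy in a time that does not depend on the plant. At high accuracy and confidence this time is minimax optimal up to an absolute constant, and for one input it is asymptotically exact. No stabilizing initial gain or minimal evaluation length is needed. Under the assumptions of Theorem 3, convergence does not require exploration noise either.

## Appendix A Proof of Theorem 1

Put $\ell=\ln(1/\delta)$. By Lemmas 1–3 with $\eta=\epsilon/4$, the algorithm succeeds whenever $\Phi_N>0$ and $\|E_N\|\le\epsilon/4$.

*(i)* We use two standard facts (Davidson and Szarek 2001). An $m\times m$ matrix of independent standard normal variables has expected norm at most $2\sqrt m$. A $\varsigma$-Lipschitz function of independent standard normal variables exceeds its mean by more than $\varsigma\sqrt{2\ell}$ with probability at most $\delta$.

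For cyclic inputs, $\Phi_N=(NT/m)I$. By (11), the columns of $E_N$ are independent centered Gaussian vectors. By (2), the $j$th has covariance
$$\frac m{NT}\sum_kC_ke_je_j^TC_k^T\le\varsigma^2I,\qquad\varsigma^2=\frac{\sigma^2m}{NT}.$$
Adding independent centered Gaussian columns raises each covariance to $\varsigma^2I$. By Jensen's inequality this does not decrease the expected norm, so $\mathbb E\|E_N\|\le2\varsigma\sqrt m$. Also, $\|E_N\|$ is a $\varsigma$-Lipschitz function of standard normal variables. With probability at least $1-\delta$, therefore,
$$\|E_N\|\le\sigma\sqrt{\frac m{NT}}\,\big(2\sqrt m+\sqrt{2\ell}\big).\tag{13}$$
Since $(2\sqrt m+\sqrt{2\ell})^2\le6(m+\ell)$, (12) gives $\|E_N\|\le\epsilon/4$.

*(ii)* We use the method of mixtures, as in Abbasi-Yadkori et al. (2011). For a unit vector $a$ and $\theta\in\mathbb R^m$, the stochastic integral $a^TM_N\theta/\sigma$ has quadratic variation at most $\theta^T\Phi_N\theta$, by (2). Hence $\exp(a^TM_N\theta/\sigma-\theta^T\Phi_N\theta/2)$ is a supermartingale starting at one. So is its average over $\theta\sim\mathcal N(0,\lambda^{-1}I)$, which is
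$$\det(I+\Phi_N/\lambda)^{-1/2}\exp\Big(\frac{|(\Phi_N+\lambda I)^{-1/2}M_N^Ta|^2}{2\sigma^2}\Big).$$
By the maximal inequality, it stays below $5^m/\delta$ for all $N$ with probability at least $1-5^{-m}\delta$.

Take a union bound over a $1/2$-net of the unit sphere with at most $5^m$ points. A spectral norm is at most twice the corresponding maximum over this net. Since $\operatorname{tr}\Phi_N\le NT$, the determinant is at most $(1+NT/(m\lambda))^m$. Finally, $\Phi_N\ge\lambda I$ implies $\|(\Phi_N+\lambda I)^{1/2}\Phi_N^{-1}\|^2\le2/\lambda$. Thus, with probability at least $1-\delta$, every $N$ with $\Phi_N\ge\lambda I$ satisfies
$$\|E_N\|^2\le\frac{8\sigma^2}\lambda\Big[m\ln\Big(25+\frac{25NT}{m\lambda}\Big)+2\ell\Big].\tag{14}$$
This proves (ii).

*(iii)* Let $\lambda_N=\lambda_{\min}(\Phi_N)$. Apply (14) with $\lambda=2^j$ and $\delta=j^{-2}$ for $j\ge2$. By the Borel–Cantelli lemma, almost surely only finitely many of these statements fail. Choosing $j$ with $2^j\le\lambda_N<2^{j+1}$ shows that, almost surely on $\{\lambda_N\to\infty\}$,
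$$\|E_N\|^2=O\Big(\frac{\ln(2+N/\lambda_N)+\ln\ln\lambda_N}{\lambda_N}\Big).\tag{15}$$
Under the hypothesis of (iii), this tends to zero. ∎

## Appendix B Proof of Theorem 2

Both lower bounds use the plants
$$dx=(Ax+gb^Tu)\,dt+\sigma g\,u^Tdw,\tag{16}$$
where $(A,g)$ is a fixed controllable single-input pair, $w$ is an $m$-dimensional Brownian motion, and $b\in\mathbb R^m$ is unknown. For $b\ne0$ this is (1) with $B=gb^T$ and $C_k=\sigma be_k^T/|b|^2$, $k=1,\dots,m$. It has noise level $\sigma$ if $|b|\ge1$.

**Lemma 4** *Let $b\sim\mathcal N(b_0,\rho^2I)$, and let a learner interact with (16) for a total time $\bar T$. Given its observations and its randomization, $b$ is Gaussian with covariance $(\rho^{-2}I+V)^{-1}$, where $V\ge0$ and $\operatorname{tr}V\le\bar T/\sigma^2$.*

*Proof* Under $b=b_0$, put $\zeta=\sigma^{-1}\int_0^{\bar T}\bar u\bar u^Tdw$ and $V=\sigma^{-2}\int_0^{\bar T}\bar u\bar u^Tdt$. Both are functions of the observations, because $u^Tdw$ can be read from (16). The process $\bar u\bar u^T(b-b_0)/\sigma$ is bounded. By Girsanov's theorem and uniqueness in law, the likelihood ratio of $b$ against $b_0$ is
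$$\exp\Big((b-b_0)^T\zeta-\tfrac12(b-b_0)^TV(b-b_0)\Big).$$
Multiplying by the prior density proves the claim. ∎

### B.1 Proof of part (i)

The upper bound follows from Theorem 1(i) with one trial of suitable length and $\tau\to0$.

For the lower bound, take $n=1$ and $A=g=Q=1$, and let $1\le|b|\le3$. By (3),
$$P^*=\frac{1+\sqrt{1+|b|^2}}{|b|^2}\ge0.46,\qquad K^*=P^*b,\qquad|K^*|\le2.5,\qquad2P^*+1=|K^*|^2.$$
For two such vectors $b,b'$, the last identity gives $|P^*(b)-P^*(b')|\le2.5\,|K^*(b)-K^*(b')|$. Moreover,
$$P^*(b)(b-b')=K^*(b)-K^*(b')-\big(P^*(b)-P^*(b')\big)b'.$$
Hence $|b-b'|\le20\,|K^*(b)-K^*(b')|$.

For stabilizing $K$ we have $P_K=(1+|K|^2)/(2b^TK-2)$, and so
$$|K-K^*|^2=(1+|K|^2)(1-P^*/P_K).$$
An $\epsilon$-optimal gain thus satisfies $|K-K^*|\le\epsilon(3+|K-K^*|)$, which gives $|K-K^*|\le6\epsilon$ for $\epsilon\le1/2$. An $\epsilon$-close gain satisfies this too. Therefore the vectors $b$ with $1\le|b|\le3$ for which a given gain is acceptable, in either sense, lie in a ball of radius $r=240\epsilon$.

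Suppose a learner meets the requirement in time $\bar T$. Put $\ell=\ln(1/\delta)$, and use the prior with $b_0=2e_1$ and $\rho^{-2}=3(m+\ell)\ge(\sqrt m+\sqrt{2\ell})^2$. By Gaussian concentration, $|b-b_0|\le1$ with probability at least $1-\delta$. So with probability at least $1-2\delta$, $b$ lies in a ball of radius $r$ determined by the learner's output.

In Lemma 4, at least $d=\lceil m/2\rceil$ eigenvalues of $V$ are at most $2\bar T/(m\sigma^2)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson 1955). Consequently
$$\Pr(\chi_d^2>\vartheta)\le2\delta\le\frac14,\qquad\vartheta=r^2\Big(3(m+\ell)+\frac{2\bar T}{m\sigma^2}\Big).$$

The Paley–Zygmund inequality gives $\Pr(\chi_d^2>d/10)\ge0.81/3>1/4$, so $\vartheta\ge m/20$. For a standard normal $\nu$ and $y\ge0$, the Cauchy–Schwarz inequality gives
$$\tfrac12=\mathbb E\big[e^{y\nu-y^2/2}\mathbf 1_{\{\nu>y\}}\big]\le e^{y^2/2}\Pr(\nu>y)^{1/2}.$$
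Hence $\Pr(\chi_d^2>\vartheta)\ge e^{-\vartheta}/2$, and $\vartheta\ge\ln(1/(4\delta))\ge\ell/3$. Together these give $\vartheta\ge(m+\ell)/24$.

If $\epsilon\le\epsilon_0=1/2880$, then $3r^2\le1/48$. It follows that $\bar T\ge\sigma^2m(m+\ell)/(96r^2)$. ∎

### B.2 Proof of part (ii)

Elementary calculus gives
$$c^*=\max_{0\le p\le1}(1-p^2)(1+2p)^2,$$
with the maximum at $p^*=(\sqrt{33}-1)/8$.

*Upper bound.* Fix $c>c^*$. Put $\eta=\epsilon/\sqrt c$ and let $NT\ge c\sigma^2\kappa_\delta^2/\epsilon^2$. The scalar $E=E_N$ is centered normal with variance at most $\sigma^2/(NT)$. So $|E|\le\eta$ with probability at least $1-\delta$. On this event, Lemma 1(ii) applies to the returned gain for small $\epsilon$. We use the notation of its proof. All implied constants below are independent of the plant and of $x_0$.

Scale $x_0$ so that $\|z^*\|=1$. Let $\Pi(x,u)=(0,u)$, and define $p\in[0,1]$ by $\|\Pi z^*\|^2=1-p^2$. Since $Q\le\tilde Q\le(1+\epsilon^2)Q$,
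$$\langle z',z''\rangle_\sim=\langle z',z''\rangle-2E\langle\Pi z',z''\rangle+O(\epsilon^2)\|z'\|\|z''\|.$$
For $v=\tilde z-z^*\in\mathcal F(0)$, the two orthogonality relations give
$$\|v\|_\sim^2=-\langle z^*,v\rangle_\sim=2E\,\langle\Pi z^*-(1-p^2)z^*,v\rangle+O(\epsilon^2)\|v\|.$$
Here $\|\Pi z^*-(1-p^2)z^*\|=p\sqrt{1-p^2}$. By (6),
$$\|\tilde z-z^*\|\le2\eta p\sqrt{1-p^2}+O(\epsilon^2).$$
By (9), $\|z-\tilde z\|_\sim=|E|(1+E)^{-1}\|\Pi z\|$. By (4), $\|z-z^*\|=O(\epsilon)$, so $\|\Pi z\|=\sqrt{1-p^2}+O(\epsilon)$. The triangle inequality now yields
$$\|z-z^*\|\le\eta\sqrt{1-p^2}\,(1+2p)+O(\epsilon^2)\le\epsilon\sqrt{c^*/c}+O(\epsilon^2).$$
For small $\epsilon$ this is at most $\epsilon$. As $\|z\|^2=1+\|z-z^*\|^2$, the gain is $\epsilon$-optimal. Letting $c\downarrow c^*$ proves the upper bound.

*A nearly worst plant.* Consider (16) with $m=1$. Given $x_0$, let $x^*$ be the optimal nominal trajectory at $b=1$, and let $K'$ be the derivative of $K^*(b)$ at $b=1$. Define a seminorm on gains and a constant by
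$$|\Delta K|_0^2=\frac{\int_0^\infty(\Delta K\,x^*)^2dt}{x_0^TP^*(1)x_0},\qquad\bar c=|K'|_0^2.$$
We show that $\bar c$ can be arbitrarily near $c^*$. Take
$$A=\begin{bmatrix}a&0\\0&-\alpha\end{bmatrix},\qquad g=\begin{bmatrix}1\\\mu\end{bmatrix},\qquad Q=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}+\mu I,$$
with $0<\alpha<1$ and $a/\sqrt{a^2+1}=p^*$.

At $\mu=0$, the stabilizing solution of (3) gives
$$K^*(b)=\Big[\frac{a+\omega}b,\ -\frac b{\alpha+\omega}\Big],\qquad\omega=\sqrt{a^2+b^2}.$$
At $b=1$, choose $x_0=[(\omega^2-\alpha^2)^{-1},1]^T$. Then $x^*(t)=e^{-\alpha t}x_0$, so
$$\bar c=\frac{(K'x_0)^2}{x_0^TQx_0+(K^*(1)x_0)^2}.$$
As $\alpha\to0$,
$$K'x_0\to2\omega^{-3}-2\omega^{-1}-a\omega^{-2}=-\omega^{-1}p^*(1+2p^*),$$
and the denominator tends to $(1-\omega^{-2})^2+a^2\omega^{-4}=(p^*)^2$. Since $\omega^{-2}=1-(p^*)^2$, we obtain $\bar c\to c^*$.

For fixed $\alpha$, the implicit function theorem shows that the stabilizing solution is smooth in $(b,\mu)$ near $(1,0)$. So $\bar c$ is continuous at $\mu=0$. For $\mu>0$, $(A,g)$ is controllable and $Q>0$. Fix such a plant with $\bar c$ as near $c^*$ as desired.

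*Lower bound.* Let $b\in J_\epsilon=[1,1+2\epsilon^{1/4}]$, and let $K$ be $\epsilon$-optimal for $b$. Put $\Delta K=K-K^*(b)$, $\Delta P=P_K-P^*(b)$ and $F=A-bgK$. Then
$$F^T\Delta P+\Delta PF+\Delta K^T\Delta K=0.$$
As $\|\Delta P\|=O(\epsilon^2)$, we get $\|\Delta K\|^2=O(\epsilon^2)(1+\|\Delta K\|)$, and so $\Delta K=O(\epsilon)$. Hence $F\to A-gK^*(1)$ as $\epsilon\to0$, uniformly in these $b$ and $K$, and
$$x_0^T\Delta Px_0=\int_0^\infty(\Delta Ke^{Ft}x_0)^2dt=\int_0^\infty(\Delta K\,x^*)^2dt+o(\epsilon^2).$$
Thus $|K-K^*(b)|_0\le(1+o(1))\epsilon$. For $b,b'\in J_\epsilon$ we also have $|K^*(b)-K^*(b')|_0=(\sqrt{\bar c}+o(1))|b-b'|$. Therefore the values of $b\in J_\epsilon$ for which a given gain is $\epsilon$-optimal lie in an interval of length $(2+o(1))\epsilon/\sqrt{\bar c}$.

Use the prior $\mathcal N(1+\epsilon^{1/4},\epsilon)$, whose mass on $J_\epsilon$ tends to one. By Lemma 4, a learner that meets the requirement in time $\bar T$ satisfies
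$$1-\delta-o(1)\le\Pr\Big(|\nu|\le(1+o(1))\frac{\epsilon}{\sqrt{\bar c}}\sqrt{\frac1\epsilon+\frac{\bar T}{\sigma^2}}\Big),$$
where $\nu$ is standard normal. Hence $\liminf_{\epsilon\to0}\epsilon^2T^*\ge\bar c\sigma^2\kappa_\delta^2$. Letting $\bar c\to c^*$ finishes the proof. ∎

## Appendix C Proof of Theorem 3

In the calibration, $X$ is $\Lambda$ times a matrix with independent columns that have a density. So $X$ is invertible almost surely, and the conclusions of Lemma 2 hold. If $\hat B$ has rank $m$, then $I+E_N$ is invertible, and the update is well defined by Lemma 3. Every $L_N$ has rank $m$, and so does $K^*$.

Let $W(L)$ be the expectation of $\int_0^T\bar u\bar u^Tdt$ over one trial with $u=-Lx$. The matrices $\Phi_N-\Phi_{N-1}-W(L_N)$ are bounded martingale differences. Hence, almost surely,
$$\Phi_N=\sum_{l=1}^NW(L_l)+o(N).$$

If $L$ has rank $m$ and $a\ne0$, then $a^TLx(0)\ne0$ almost surely. Since paths are continuous, $W(L)>0$. The solution of (1) is continuous in probability with respect to $L$, and $(a,u)\mapsto(a^T\bar u)^2$ is lower semicontinuous. By Fatou's lemma, $a^TW(L)a$ is lower semicontinuous in $(a,L)$. By compactness of the unit sphere, so is $\lambda_{\min}(W(L))$. With $\lambda_N=\lambda_{\min}(\Phi_N)$, we conclude that almost surely
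$$L_N\text{ converges to a matrix of rank }m\quad\Longrightarrow\quad\liminf_{N\to\infty}\lambda_N/N>0.\tag{17}$$

The set $\mathcal I=\{N:\lambda_N\ge\sqrt N\}$ is infinite. Otherwise $L_N$ would be eventually constant, and (17) would put all large $N$ in $\mathcal I$. As $\lambda_N$ is nondecreasing, it tends to infinity, and (15) gives $E_N\to0$ along $\mathcal I$.

The update is therefore performed at all large $N\in\mathcal I$. Lemma 1 with $\eta=\max\{\|E_N\|,1/N\}$ gives $L_{N+1}\to K^*$ along $\mathcal I$. The gain does not change at other times, so $L_N\to K^*$.

By (17), $\lambda_N$ now grows linearly, and all large $N$ belong to $\mathcal I$. Then (15) gives $\|E_N\|^2=O(\ln\ln N/N)$, and Lemma 1 yields all the claims. ∎
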